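# Exact decay exponents of inertial dynamics and of a primal-dual algorithm for smooth strongly convex-concave saddle point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of inertial dynamics with vanishing damping $\alpha/t$ when the data are $\mu$-strongly convex with $l$-Lipschitz gradients. Let $\kappa=l/\mu>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. First, we close the gap between $t^{-2\alpha/3}$ and $t^{-\alpha}$ left open by Su, Boyd and Candès for minimization: in an infinite-dimensional Hilbert space the exact rate is $t^{-2\alpha/(2+q)}$. The rate $O(t^{-\alpha})$ holds on the line. For every $\kappa>1$ it fails in $\mathbb R^{14}$, and in $\mathbb R^{15}$ it fails for a trajectory starting at rest. In $\mathbb R^d$ the optimal exponent exceeds $2\alpha/(2+q)$ by a positive amount that is exponentially small in $d$. Second, for bilinearly coupled saddle point problems in infinite dimension, the primal-dual system with extrapolation $\theta t$ has the exact worst-case exponent $\min\{2(\alpha-1/\theta),(1+\kappa^{-1/2})/\theta\}$. In the same setting, the algorithm of Ding, Fliege and Vuong, in its symmetric form with equal step sizes, has the exact exponent $(1+\kappa^{-1/2})(\alpha-1)$.

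**Key Words:** Saddle point problem; Vanishing damping; Strong convexity; Optimal convergence rates; Nesterov's accelerated gradient method; Convex interpolation

**Mathematics Subject Classification:** 34D05; 37N40; 49J35; 65K10; 90C25

## 1 Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces and $A:\mathcal X\to\mathcal Y$ is a bounded linear operator. For $\mu<l$, let $\mathcal F_{\mu,l}(\mathcal X)$ be the class of functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex with an $(l-\mu)$-Lipschitz gradient. When $\mu>0$, these are the $\mu$-strongly convex functions with an $l$-Lipschitz gradient. We fix $0<\mu<l$, put
$$\kappa=\frac l\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\quad \frac2{1+q}=1+\frac1{\sqrt\kappa},$$
and study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y)=f(x)+\langle Ax,y\rangle-g(y),\qquad f\in\mathcal F_{\mu,l}(\mathcal X),\ g\in\mathcal F_{\mu,l}(\mathcal Y).\tag{1.1}$$
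It has a unique saddle point $(x^*,y^*)$. The primal-dual gap
$$G(x,y)=L(x,y^*)-L(x^*,y)$$
lies between $\mu/2$ and $l/2$ times the squared distance to $(x^*,y^*)$.

If $\mu$ is known, (1.1) can be solved at a linear rate; see Chambolle and Pock [8], Kovalev et al. [13], and He and Fang [11]. Methods with vanishing damping are designed for merely convex problems and do not use $\mu$. We ask exactly how much they gain when strong convexity is present.

### 1.1 Vanishing damping under strong convexity

Su, Boyd and Candès [16] modeled Nesterov's method for minimizing a function $\Phi$ by
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla\Phi(x(t))=0,\tag{1.2}$$
started at rest at $t=0$. For $\Phi\in\mathcal F_{\mu,l}$ and $\alpha\ge3$ they proved $\Phi(x(t))-\min\Phi=O(t^{-2\alpha/3})$. Quadratic examples led them to expect $O(t^{-\alpha})$, and they left this gap open [16, Section 4.3]. Attouch et al. [3] obtained the exponent $2\alpha/3$ in Hilbert spaces for arbitrary initial data.

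Aujol et al. [4] proved the exponent $2\gamma\alpha/(\gamma+2)$ under quadratic growth and the condition $\langle\nabla\Phi(x),x-x^*\rangle\ge\gamma(\Phi(x)-\min\Phi)$, and noted that a Lipschitz gradient allows some $\gamma>1$. Their examples with exponents below $\alpha$ are powers $|x|^\gamma$ with $\gamma<2$, which belong to no class $\mathcal F_{\mu,l}$. For constant damping, Pasechnyuk-Vilensky and Takáč [15] approach the analogous factor $2/3$ by functions with Lipschitz gradients, but with growing Lipschitz constants. To our knowledge, it was not known whether $O(t^{-\alpha})$ can fail for a fixed $\Phi\in\mathcal F_{\mu,l}$.

Following Boţ and Nguyen [7] and Boţ et al. [6], Ding, Fliege and Vuong [9] associated with (1.1) the system
$$\begin{cases}\ddot x+\frac\alpha t\dot x+\nabla f(x)+A^*(y+\theta t\dot y)=0,\\ \ddot y+\frac\alpha t\dot y+\nabla g(y)-A(x+\theta t\dot x)=0,\end{cases}\qquad t\ge t_0>0,\tag{1.3}$$
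and a discretization with rate $O(1/k^2)$. Under strong convexity they proved $G=O(t^{-2\alpha/3})$ for $\alpha>3$ and $\theta=3/(2\alpha)$ [9, Theorem 2.5]. He and Fang [12] have since sharpened the merely convex theory. Our contributions are the following.

**(a) The continuous case.** Let $\alpha>0$. In an infinite-dimensional space, the exact worst-case exponent of (1.2) on $\mathcal F_{\mu,l}$ is
$$p_\infty=\frac{2\alpha}{2+q}=\frac{2(\sqrt\kappa+1)}{3\sqrt\kappa+1}\,\alpha.$$
It is attained, as is every exponent between $2\alpha/(2+q)$ and $2\alpha/(2-q)$ (Theorems 2.1 and 2.2).

The worst-case exponent $p_d$ in $\mathbb R^d$ depends on $d$. We prove (Theorem 2.3)
$$p_1=\alpha,\qquad p_{14}<\alpha,\qquad e^{-C_\kappa d}\le \frac{p_d}{p_\infty}-1\le Ce^{-cd}.$$
One additional dimension lets the counterexamples start at rest (Corollary 2.1). The expectation in [16] is therefore false in its original setting.

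For (1.3) with any $\theta>0$, the exact exponent over all problems (1.1) in infinite dimension is
$$p^*=\min\Big\{2\Big(\alpha-\frac1\theta\Big),\ \frac2{(1+q)\theta}\Big\}.\tag{1.4}$$

**(b) The discrete case.** We consider the symmetric form of the algorithm in [9], with equal step sizes and the Chambolle–Dossal rule. Its exact exponent over all problems (1.1) in infinite dimension is $(1+\kappa^{-1/2})(\alpha-1)$ (Theorems 3.1 and 3.2).

The main work is the construction of slow trajectories. We prescribe an almost circular spiral along which the gradient is nearly that of a quadratic function, while the function value is larger by a fixed factor. The surplus is released as the spiral shrinks, and it delays the decay. A Lipschitz gradient allows this only if different turns of the spiral stay far enough apart, so we let the plane of rotation move. In finite dimension it moves along a fractal curve.

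The underlying phenomenon is Whitney's function that is not constant on an arc of critical points [18], and our fractal curve follows Assouad's embedding [2]. The objective is recovered from the trajectory by convex interpolation [5, 17], which Goujaud et al. [10] used in a similar way to produce cycles of the heavy-ball method. Our dimension-free upper estimates use energy functions of the kind found in [4, 9].

### 1.2 Overview

Section 2 treats the dynamics. Subsection 2.1 gives the upper estimates and Subsection 2.2 proves that they are sharp. Subsection 2.3 concerns finite dimension and Subsection 2.4 concerns trajectories starting at rest. Section 3 treats the algorithm, and Section 4 lists what remains open.

## 2 Primal-dual dynamical systems: exact convergence rates

Asymptotic notation refers to $t\to+\infty$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The positive constants $c,C$ may change from line to line. Dividing $f,g,A$ by $\sqrt{\mu l}$ and rescaling time preserves $\alpha,\theta,\kappa$. **We therefore assume $\mu l=1$.** We write $\mathcal F^0_{\mu,l}$ for the functions in $\mathcal F_{\mu,l}$ whose value and gradient vanish at the origin.

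Put $z=(x-x^*,y-y^*)$, $F(z)=G(x,y)$ and $S(x,y)=(A^*y,-Ax)$. Then $F\in\mathcal F^0_{\mu,l}$, $S^*=-S$, and (1.3) becomes
$$\ddot z+\frac\alpha t\dot z+\nabla F(z)+S(z+\theta t\dot z)=0.\tag{2.1}$$
Conversely, let $z$ solve (2.1) for some $F\in\mathcal F^0_{\mu,l}(\mathcal H)$ and some bounded skew operator $S$ on a Hilbert space $\mathcal H$. Then $x=y=z$ solves (1.3) with $f=g=F$ and $A=-S$, and $G=2F(z)$. So it suffices to study (2.1). Equation (1.2) is the case $S=0$. Since $\nabla F$ is Lipschitz, every solution extends uniquely to $(0,+\infty)$.

### 2.1 Upper estimates for the primal-dual gap

For two triples $(z,v,h)$ and $(z',v',h')$ in $\mathcal H\times\mathcal H\times\mathbb R$, write $\Delta z=z'-z$, and likewise for other quantities. The following lemma is from [5, 17]. We include its short proof.

**Lemma 2.1.** *Let $\mu<l$ be any real numbers. A family of triples has the form $(z,\nabla F(z),F(z))$ for some $F\in\mathcal F_{\mu,l}(\mathcal H)$ if and only if every two of its members satisfy*
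$$\Big|\Delta h-\frac12\langle v+v',\Delta z\rangle\Big|\le\frac{\langle\Delta v-\mu\Delta z,\ l\Delta z-\Delta v\rangle}{2(l-\mu)}.\tag{2.2}$$

*Proof.* Index the family by $i$ and put
$$c_i=v_i-\mu z_i,\qquad y_i=z_i-\frac{c_i}{l-\mu},\qquad H_i=h_i-\frac\mu2\|z_i\|^2-\frac{\|c_i\|^2}{2(l-\mu)}.$$
Expanding shows that (2.2) for all pairs is equivalent to $H_i\ge H_j+\langle c_j,y_i-y_j\rangle$ for all $i,j$. This is the standard inequality for the smooth convex function $F-\frac\mu2\|\cdot\|^2$, so it is necessary.

If it holds, then $H=\sup_j\{H_j+\langle c_j,\cdot-y_j\rangle\}$ is proper, convex and lower semicontinuous, with $H(y_i)=H_i$ and $c_i\in\partial H(y_i)$. The function
$$F(z)=\frac\mu2\|z\|^2+\min_y\Big\{H(y)+\frac{l-\mu}2\|z-y\|^2\Big\}$$
has the required properties. □

Set $\eta=v-z$ and $\psi=h-\frac12\|z\|^2$. Since $\mu l=1$, we have $q=(l+\mu-2)/(l-\mu)$, and (2.2) reads
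$$\Big|\Delta\psi-\frac12\langle\eta+\eta',\Delta z\rangle\Big|\le\frac q2\langle\Delta z+\Delta\eta,\Delta z\rangle-\frac{\|\Delta\eta\|^2}{2(l-\mu)}.\tag{2.3}$$
Comparison with the triple $(0,0,0)$ gives, for $F\in\mathcal F^0_{\mu,l}$,
$$\Big|F(z)-\frac12\langle\nabla F(z),z\rangle\Big|\le\frac q2\langle\nabla F(z),z\rangle-\frac{\|\nabla F(z)-z\|^2}{2(l-\mu)}.\tag{2.4}$$
In particular,
$$\frac2{1+q}F(z)\le\langle\nabla F(z),z\rangle\le\frac2{1-q}F(z).\tag{2.5}$$

Along a solution of (2.1), define the energy functions
$$E=F(z)+\frac12\|\dot z\|^2,\qquad V=E+\frac\beta t\langle z,\dot z\rangle.$$

**Lemma 2.2.** *Let $\beta=1/\theta$, or let $\beta>0$ be arbitrary if $S=0$. Then $V=(1+O(1/t))E$ and*
$$t\dot V=-(\alpha-\beta)\|\dot z\|^2-\beta\langle\nabla F(z),z\rangle+O(E/t).\tag{2.6}$$

*Proof.* Since $S$ is skew, $\dot E=-\frac\alpha t\|\dot z\|^2-\langle Sz,\dot z\rangle$ and
$$\frac d{dt}\frac{\langle z,\dot z\rangle}t=\frac{\|\dot z\|^2-\langle\nabla F(z),z\rangle}t-\frac{\alpha+1}{t^2}\langle z,\dot z\rangle+\theta\langle Sz,\dot z\rangle.\tag{2.7}$$
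The terms containing $S$ cancel in $\dot V$, and $|\langle z,\dot z\rangle|\le E/\sqrt\mu$. □

**Theorem 2.1.** *Let $\alpha,\theta>0$.*

*(1) For every problem (1.1), every solution of (1.3) satisfies $G(x,y)+\|\dot x\|^2+\|\dot y\|^2=O(t^{-p^*})$.*

*(2) If $\Phi\in\mathcal F_{\mu,l}$, every nonconstant solution of (1.2) satisfies, for large $t$,*
$$c\,t^{-\frac{2\alpha}{2-q}}\le\Phi(x)-\min\Phi+\frac12\|\dot x\|^2\le C\,t^{-\frac{2\alpha}{2+q}}.$$

*Proof.* By (2.5) and (2.6), $t\dot V\le(-p^*+O(1/t))V$ for large $t$. Integration proves (1).

For (2), the choice $\beta=\alpha\frac{1+q}{2+q}$ gives $t\dot V\le(-\frac{2\alpha}{2+q}+O(1/t))V$. The choice $\beta=\alpha\frac{1-q}{2-q}$ gives $t\dot V\ge(-\frac{2\alpha}{2-q}+O(1/t))V$. By uniqueness $E$ never vanishes, and integration proves both bounds. □

The upper bound in (2) can also be deduced from [4] and (2.5).

### 2.2 Spiral trajectories and sharpness of the rates

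Let $\mathcal K$ be a real Hilbert space, and regard $\mathcal H=\mathcal K+i\mathcal K$ as a real Hilbert space. A *spiral* is a $C^1$ curve of triples $(z(t),v(t),h(t))$, defined for large $t$, such that $\dot h=\langle v,\dot z\rangle$ and
$$z=e^{i\omega t}w+r,\qquad w=au,\qquad \eta=v-z=e^{i\omega t}(\eta_1+i\eta_2).$$
Here $\omega>0$ is constant, $a(t)>0$, the curves $u,\eta_1,\eta_2$ lie in $\mathcal K$, and $\|u\|=1$. We require the following conditions, in which a prime denotes evaluation at $t'$.

- **(H1)** $\dot a=O(a/t)$, $\dot u=O(t^{-2/5})$, and $r,\dot r=O(at^{-2})$.
- **(H2)** $\eta_1,\dot\eta_1,\dot\eta_2=O(at^{-3/5})$, $\eta_2=O(at^{-2/5})$, and $\langle\eta_2,w\rangle=O(a^2/t)$.
- **(H3)** For some $c\in(0,1)$, all large $t$ and $t\le t'\le(1+c)t$,
$$\langle u,u'\rangle\ge0,\qquad\|\Delta u\|\ge c\,m,\qquad\text{where } m=\min\{t^{-2/5}\Delta t,\ (\Delta t/t)^{1/4}\}.$$

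**Lemma 2.3.** *For every spiral there is $\epsilon>0$ such that (2.3) holds whenever $t$ is large and $t\le t'\le(1+\epsilon)t$.*

*Proof.* Let $\delta=\|\Delta z\|$, and let $D$ be the left side of (2.3). It suffices to prove
$$\|\Delta\eta\|\le Ct^{-1/5}\delta,\qquad D\le C(t^{-1/5}+\sqrt\epsilon)\,\delta^2,\tag{2.8}$$
with $C$ independent of $\epsilon$. Indeed, the right side of (2.3) is then $(q/2+o(1))\delta^2$.

Note that $a$ changes by a bounded factor on $[t,2t]$ and that $\dot\psi=\langle\eta,\dot z\rangle$. Choose $\varphi\in(-\pi,\pi]$ with $\varphi\equiv\omega\Delta t$ modulo $2\pi$, and put $\delta_0=\|e^{i\varphi}w'-w\|$. Then
$$\delta_0^2=(\Delta a)^2+2aa'(1-\langle u,u'\rangle\cos\varphi).$$
Since $0\le\langle u,u'\rangle\le1$, the last bracket is at least $\frac12\|\Delta u\|^2$ and at least $\varphi^2/\pi^2$. Hence
$$\|\Delta w\|+a\|\Delta u\|+a|\varphi|\le C\delta_0.\tag{2.9}$$

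*Case 1: $\Delta t\le\pi/\omega$.* Here $\varphi=\omega\Delta t$ and $\Delta r=O(at^{-2}\Delta t)$, so $\delta\ge ca\Delta t$. Moreover $\dot\eta=O(at^{-2/5})$, $\dot z=O(a)$, and
$$D=\Big|\int_t^{t'}\Big\langle\eta(s)-\frac{\eta+\eta'}2,\dot z(s)\Big\rangle ds\Big|\le Ca^2t^{-2/5}(\Delta t)^2.$$
This gives (2.8).

*Case 2: $\Delta t>\pi/\omega$.* The two terms defining $m$ agree at $\Delta t=t^{1/5}$, so
$$m\ge\min\{t^{-2/5}\Delta t,\ t^{-1/5}\}\ge ct^{-2/5}.$$
By (2.9) and (H3), $\delta_0\ge cam$. Thus $\Delta r=o(\delta_0)$, and we may replace $\delta_0$ by $\delta$ in these bounds. By (H2),
$$\|\Delta\eta\|\le Cat^{-2/5}|\varphi|+Ca\min\{t^{-3/5}\Delta t,\ t^{-2/5}\}\le Ct^{-1/5}\delta.$$
Next, $\dot\psi=\langle\eta_1,\dot w\rangle+\omega\langle\eta_2,w\rangle+\langle\eta,\dot r\rangle=O(a^2/t)$. Therefore
$$\frac{|\Delta\psi|}{\delta^2}\le\frac{C\Delta t}{tm^2}=C\max\Big\{\frac{t^{-1/5}}{\Delta t},\Big(\frac{\Delta t}t\Big)^{1/2}\Big\}\le C(t^{-1/5}+\sqrt\epsilon).$$
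Finally,
$$\langle\eta,\Delta z\rangle=\langle\eta_1,w'\cos\varphi-w\rangle+\big(\langle\eta_2,w\rangle+\langle\eta_2,\Delta w\rangle\big)\sin\varphi+\langle\eta,\Delta r\rangle.$$
This is $O(at^{-3/5}\delta+a^2/t+t^{-2/5}\delta^2)$, which is $O(t^{-1/5}\delta^2)$ because $\delta\ge cat^{-2/5}$. Since $\frac12(\eta+\eta')=\eta+\frac12\Delta\eta$, we obtain (2.8). □

In infinite dimension we take $\mathcal K=L^2(1,\infty)$ and
$$u(t)=\zeta_0(\cdot-t^{3/5}),\tag{2.10}$$
where $\zeta_0\ge0$ is smooth, is supported in $[0,1]$ and has $L^2$ norm one. Then
$$u^{(j)}=O(t^{-(j+1)/5}),\qquad j=1,2,3.\tag{2.11}$$
Condition (H3) holds because $\|\zeta_0(\cdot-s)-\zeta_0\|_{L^2(\mathbb R)}\ge c\min\{|s|,1\}$.

**Proposition 2.1.** *Consider a spiral with $\mathcal K=L^2(1,\infty)$. Suppose that, for large $t$, $z(t)$ and $v(t)$ are supported in $[t^{3/5}-2,t^{3/5}+2]$ and*
$$|\psi|\le\Big(\frac q2-ct^{-1/5}\Big)a^2.\tag{2.12}$$
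*Then there is $F\in\mathcal F^0_{\mu,l}(\mathcal H)$ with $\nabla F(z(t))=v(t)$ for all large $t$.*

*Proof.* Since $\eta=O(at^{-2/5})$, condition (2.12) gives (2.3) between the triple at any large time and $(0,0,0)$. Lemma 2.3 covers the pairs with $t\le t'\le(1+\epsilon)t$.

If $t'>(1+\epsilon)t$ and $t$ is large, then $z,\eta$ are orthogonal to $z',\eta'$. In that case (2.3) follows by adding the two inequalities with $(0,0,0)$. Now apply Lemma 2.1. □

**Theorem 2.2.** *Let $\alpha,\theta>0$ and $\kappa>1$. In separable infinite-dimensional Hilbert spaces the following statements hold.*

*(1) There are exponents $p>p^*$, arbitrarily close to $p^*$, for which some problem (1.1) has a solution of (1.3) with $G(x(t),y(t))\asymp t^{-p}$.*

*(2) For every $p\in[\frac{2\alpha}{2+q},\frac{2\alpha}{2-q}]$ there are $\Phi\in\mathcal F_{\mu,l}$ and a solution of (1.2) with $\Phi(x(t))-\min\Phi\asymp t^{-p}$.*

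*Proof.* (1) Fix $\omega>0$ and $\chi\in(-q,q)$ such that
$$p=\frac{2(\alpha-1/\theta)\omega^2+2/\theta}{\omega^2+1+\chi}\tag{2.13}$$
is nonzero. Let $a=t^{-p/2}$, let $u$ be given by (2.10), and put $z=e^{i\omega t}w$ with $w=au$.

Set $b=(1-\omega^2)/\omega$. Let $\Sigma$ be multiplication by the function $\xi\mapsto(b/\theta)\xi^{-5/3}$, and let $S=i\Sigma$. This operator is bounded and skew. On the support of $u(t)$, the multipliers $\Sigma$ and $N=\theta t\Sigma-b$ satisfy $\Sigma,\dot N=O(1/t)$ and $N=O(t^{-3/5})$.

Define $v=-\ddot z-\frac\alpha t\dot z-S(z+\theta t\dot z)$. Differentiation gives
$$\eta_1=-\ddot w-\frac\alpha t\dot w+\omega Nw,\qquad \eta_2=-(2\omega+b+N)\dot w-\frac{\alpha\omega}tw-\Sigma w.$$
Conditions (H1) and (H2) follow from (2.11) and $\langle\dot w,w\rangle=a\dot a$.

We have $\|\dot z\|^2=\omega^2a^2+\|\dot w\|^2$ and $\langle Sz,\dot z\rangle=\omega\langle\Sigma w,w\rangle$. So the equation $\dot h=\langle v,\dot z\rangle$ becomes
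$$\frac d{dt}\Big(h+\frac12\|\dot z\|^2\Big)=-\Big(\alpha\omega^2+\frac{1-\omega^2}\theta+O(t^{-3/5})\Big)\frac{a^2}t.\tag{2.14}$$
Integrate from $+\infty$ if $p>0$, and from a fixed time if $p<0$. By (2.13),
$$h=\Big(\frac{1+\chi}2+o(1)\Big)a^2,\qquad\psi=\Big(\frac\chi2+o(1)\Big)a^2.\tag{2.15}$$
Proposition 2.1 supplies $F\in\mathcal F^0_{\mu,l}$ for which $z$ solves (2.1) at all large times. This solution extends backward to $t_0$, and $F(z)\asymp t^{-p}$.

The number (2.13) is the mean of $2(\alpha-1/\theta)$ and $2/((1+\chi)\theta)$ with weights $\omega^2$ and $1+\chi$. It exceeds $p^*$. Letting $\omega\to\infty$, or $\omega\to0$ and $\chi\to q$, shows that its infimum is $p^*$.

(2) Take $\omega=1$. Then $S=0$ and $p=2\alpha/(2+\chi)$, which covers the open interval.

For the endpoints $p=2\alpha/(2\pm q)$, use $a^2=t^{-p}(1\pm t^{-1/5})$ instead. Conditions (H1)–(H3) and (2.14) are unchanged. Integrating (2.14) from $+\infty$ now gives
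$$\psi=\pm\Big(\frac q2-c_1t^{-1/5}+O(t^{-2/5})\Big)a^2,\qquad c_1=\frac\alpha p-\frac\alpha{p+1/5}>0.$$
Thus (2.12) holds, and Proposition 2.1 applies again. □

**Remark 2.1.** For the choice $\theta=3/(2\alpha)$ in [9], we get $p^*=2\alpha/3$ for every $\kappa>1$. So the exponent in [9, Theorem 2.5] is optimal for that choice, however well conditioned the problem is. The best choice is $\theta=\frac{2+q}{(1+q)\alpha}$, for which $p^*=p_\infty$ and the coupling costs nothing. If $\alpha\theta<1$, then $p^*<0$ and some problems (1.1) have unbounded trajectories.

**Remark 2.2.** If $\nabla\Phi$ is differentiable at the minimizer $x^*$, then $\langle\nabla\Phi(x),x-x^*\rangle=(2+o(1))(\Phi(x)-\min\Phi)$ as $x\to x^*$. Lemma 2.2 with $\beta=\alpha/2$ then gives $E=t^{-\alpha+o(1)}$ along nonconstant solutions. Our examples for (1.2) with $p\ne\alpha$ therefore have no Hessian at the minimizer.

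### 2.3 The exponent in finite dimension

Let $p_d$ be the supremum of all $p$ such that $\Phi(x(t))-\min\Phi=O(t^{-p})$ for every $\Phi\in\mathcal F_{\mu,l}(\mathbb R^d)$ and every solution of (1.2). Adding a decoupled quadratic coordinate shows that $p_d$ is nonincreasing in $d$.

We first need a replacement for the curve (2.10).

**Lemma 2.4.** *Let $p>0$ and $s=\frac p2\log t$. There is a smooth curve $U(t)$ on the unit sphere of $\mathbb R^7$ that satisfies (2.11), has $\langle U,U'\rangle\ge0$ for all $t,t'$, and obeys*
$$\|\Delta U\|\ge10^{-2}\min\{t^{3/5}\Delta s,\ (\Delta s)^{1/4}\}\tag{2.16}$$
*for large $t$ and $0<\Delta s\le1$. In particular, $U$ satisfies (H3).*

*Proof.* Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $W(t)\in\mathbb C^3=\mathbb R^6$ by
$$W_k(t)=\sum_{j\ge0,\ j\equiv k\ (\mathrm{mod}\ 3)}\zeta(16^jt^{-4/5})\,2^{-j}e^{i16^js},\qquad k=0,1,2.$$
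Then $\|W\|\le2$. The $n$-th derivative of the $j$-th term is $O(2^{-j}16^{jn}t^{-n})$. Summing over $16^j\le2t^{4/5}$ gives (2.11) for $W$. Put
$$U=\Big(W/4,\ \sqrt{1-\|W\|^2/16}\Big).$$
This curve satisfies (2.11) and $\langle U,U'\rangle\ge1/2$. It remains to bound $\|\Delta W\|$ from below.

Only the cutoffs with $16^j>t^{4/5}$ change between $t$ and $t'$, each by $O(\Delta s)$. Their contribution is $O(t^{-1/5}\Delta s)$, which is negligible compared with the minimum in (2.16). So we freeze the cutoffs at time $t$.

Let $J$ be the largest integer with $16^J\le t^{4/5}$, and let $j_0$ be the largest integer with $16^{j_0}\Delta s\le32\pi/17$. Put $j=\min\{j_0,J\}$ and $\varphi=16^j\Delta s$. Consider the coordinate of $W$ that contains the $j$-th term. The increment of that term has modulus $2^{1-j}\sin(\varphi/2)$. The terms of lower frequency contribute at most $2^{-j}\varphi/511$. The terms of higher frequency contribute at most $2^{1-j}/7$, and they vanish if $j=J$.

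If $j=j_0$, then $2\pi/17<\varphi\le32\pi/17<6$. The increment of the coordinate is at least
$$\Big(2\sin\frac\pi{17}-\frac27-\frac6{511}\Big)\Big(\frac{\Delta s}6\Big)^{1/4}\ge0.044\,(\Delta s)^{1/4}.$$
If $j=J<j_0$, then $\varphi\le2\pi/17$, and the increment is at least $2^{-J}\varphi/2\ge t^{3/5}\Delta s/16$. Since $\|\Delta U\|\ge\|\Delta W\|/4$, we obtain (2.16). □

For the opposite estimate, let $\Phi\in\mathcal F^0_{\mu,l}(\mathbb R^d)$ and put
$$\Theta(x)=\frac{1+q}2\langle\nabla\Phi(x),x\rangle-\Phi(x)\ge0.$$
The next lemma shows that in finite dimension the first inequality in (2.5) cannot be nearly an equality at many consecutive scales. Let $\Lambda=9\sqrt\kappa$ and
$$\mathcal A_j=\{x:\Lambda^{-2j-1}\le\|x\|\le\Lambda^{-2j}\}.$$

**Lemma 2.5.** *Let $n=3d+1$. There is $\varsigma\ge e^{-C_\kappa d}$, depending only on $\kappa$ and $d$, with the following property. Among any $n$ consecutive annuli $\mathcal A_j$, there is one on which $\Theta(x)\ge\varsigma^2\|x\|^2$ everywhere.*

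*Proof.* Let $\varsigma\le1$, and call $x\ne0$ *extremal* if $\Theta(x)\le\varsigma^2\|x\|^2$. At such a point, (2.4) gives $\|\eta\|\le C\varsigma\|x\|$ for $\eta=\nabla\Phi(x)-x$. Hence
$$\psi=\frac q2\|x\|^2+\frac{1+q}2\langle\eta,x\rangle-\Theta(x)=\Big(\frac q2+O(\varsigma)\Big)\|x\|^2.$$
Let $x,x'$ be extremal, with $\rho=\|x'\|/\|x\|\le1$. By (2.3),
$$\|x\|^2-\|x'\|^2\le\|x-x'\|^2+2C_1\varsigma\|x\|^2,$$
where $C_1\ge1$ depends only on $\kappa$. Equivalently,
$$\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\le\rho+\frac{C_1\varsigma}\rho.\tag{2.17}$$

Take $\varsigma=\Lambda^{-2n}/(4nC_1)$, and suppose that each of $n$ consecutive annuli contains an extremal point. Write the Gram matrix of the normalized points as $M=I+M_+-M_-$, where $M_\pm$ are the positive and negative parts of the off-diagonal entries.

For annuli whose indices differ by $k$, we have $\Lambda^{-2n}\le\rho\le\Lambda^{1-2k}$. By (2.17), each row sum of $M_+$ is at most $2\Lambda/(\Lambda^2-1)+1/4\le1/2$. So $\|M_+\|\le1/2$.

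Since $M\succeq0$, the largest eigenvalue of $M_-$ is at most $3/2$. By the Perron–Frobenius theorem, $\|M_-\|\le3/2$. Thus $\|M\|\le3$. As $M$ has rank at most $d$, we get $n=\operatorname{tr}M\le3d$, a contradiction. □

**Theorem 2.3.** *Let $\alpha>0$ and $\kappa>1$.*

*(1) $p_1=\alpha$. More precisely, $E\asymp t^{-\alpha}$ along every nonconstant solution of (1.2) with $\Phi\in\mathcal F_{\mu,l}(\mathbb R)$.*

*(2) $p_{14}\le2\alpha/(2+10^{-5}q)<\alpha$.*

*(3) There are absolute constants $c,C>0$, and $C_\kappa>0$ depending only on $\kappa$, such that*
$$p_\infty(1+e^{-C_\kappa d})\le p_d\le p_\infty(1+Ce^{-cd})\qquad\text{for all }d\ge1.$$

*Proof.* We may assume $\Phi\in\mathcal F^0_{\mu,l}$.

(1) We use the classical action variable [1],
$$J(E)=\int\sqrt{2(E-\Phi(x))_+}\,dx.$$
It is comparable to $E$, and $T(E)=dJ/dE$ is the half period of the undamped motion with energy $E$.

Write $x=e^\varrho\cos\varphi$ and $\dot x=-e^\varrho\sin\varphi$. The function $Q=e^{-\varrho}\nabla\Phi(e^\varrho\cos\varphi)$ is bounded and globally Lipschitz in $(\varrho,\varphi)$, and
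$$\dot\varrho=(Q-\cos\varphi)\sin\varphi+O(1/t),\qquad\dot\varphi=\sin^2\varphi+Q\cos\varphi+O(1/t).$$
The error terms come from the damping, and $\mu\le\sin^2\varphi+Q\cos\varphi\le l$. So the zeros $s_n$ of $\dot x$ satisfy $s_{n+1}-s_n\asymp1$, and the energies $E_n=E(s_n)$ satisfy $E_{n+1}=(1+O(1/s_n))E_n$.

For $E\in[E_{n+1},E_n]$, the undamped orbit of energy $E$ has a turning point whose coordinates $(\varrho,\varphi)$ differ from those at time $s_n$ by $O(1/s_n)$. Gronwall's lemma, with $\varphi$ as the independent variable, gives
$$T(E)=s_{n+1}-s_n+O(1/s_n).$$
Also,
$$\int_{s_n}^{s_{n+1}}\dot x^2dt=\int\sqrt{2(E(t)-\Phi(x))}\,|dx|\in[J(E_{n+1}),J(E_n)].$$
Consequently,
$$\log\frac{J(E_n)}{J(E_{n+1})}=\int_{s_n}^{s_{n+1}}\frac\alpha t\,\frac{T(E)}{J(E)}\,\dot x^2dt=\alpha\log\frac{s_{n+1}}{s_n}+O(s_n^{-2}).$$
Summation gives $E\asymp t^{-\alpha}$. Since $\Phi(x(s_n))=E_n$, we have $p_1=\alpha$.

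(2) Repeat the construction of Theorem 2.2 with $\omega=1$, $S=0$, $0<\chi<q$ and $p=2\alpha/(2+\chi)$, so that $a=e^{-s}$. Now take $u=U$, so that $\mathcal H=\mathbb C^7$. We again obtain a spiral satisfying (2.15). Let $\epsilon$ be given by Lemma 2.3.

Suppose that, for some $\nu\in(0,1]$,
$$\|\Delta z\|^2\ge\nu(a^2-a'^2)\qquad\text{for large }t\text{ and all }t'\ge(1+\epsilon)t.\tag{2.18}$$
For these pairs, $a^2-a'^2\ge ca^2$. The two sides of (2.3) are
$$\frac\chi2(a^2-a'^2)+o(a^2)\qquad\text{and}\qquad\frac q2\|\Delta z\|^2+o(a^2),$$
uniformly in $t'$. So if $\chi<\nu q$, then (2.3) holds for all pairs of large times. Letting $t'\to\infty$ gives it with $(0,0,0)$ as well. By Lemma 2.1,
$$p_{\dim\mathcal H}\le\frac{2\alpha}{2+\nu q}.\tag{2.19}$$

To verify (2.18), note that
$$\|\Delta z\|^2\ge(a-a')^2+aa'\|\Delta u\|^2,\qquad(a-a')^2=\tanh(\Delta s/2)\,(a^2-a'^2).\tag{2.20}$$
If $\Delta s\ge1$, the first term gives (2.18) with $\nu=\tanh(1/2)$. If $\Delta s\le1$ and $t$ is large, the minimum in (2.16) is $(\Delta s)^{1/4}$, and
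$$aa'\|\Delta u\|^2\ge10^{-4}e^{-1}a^2\Delta s\ge10^{-5}(a^2-a'^2).$$
Thus $\nu=10^{-5}$ is admissible.

(3) *Upper bound.* Let $n\ge4$. Take a smooth function $\zeta_1$ that is positive on $(-1,1)$ and zero elsewhere. Let $\Gamma(\tau)\in\mathbb R^n$ be the normalization of the vector with coordinates $\sum_{k\in\mathbb Z}\zeta_1(\tau-j-kn)$, $j=1,\dots,n$. Its coordinates are nonnegative, and $\Gamma(\tau)\perp\Gamma(\tau')$ when $2\le\tau'-\tau\le n-2$.

Put $K=10^9$, and use $u=\Gamma(Ks)\otimes U\in\mathbb R^{7n}$ in the proof of (2). This curve satisfies (2.11). It also satisfies (H3), because $0\le\langle u,u'\rangle\le\langle U,U'\rangle$. Consider a pair as in (2.18).

- If $\Delta s\le2/K$, then (2.16) gives $\langle u,u'\rangle\le1-\frac12\cdot10^{-4}\sqrt{\Delta s}\le1-\Delta s\le a'/a$.
- If $2/K\le\Delta s\le(n-2)/K$, then $\langle u,u'\rangle=0$.

In both cases, $\|\Delta z\|^2\ge a^2+a'^2-2aa'\langle u,u'\rangle\ge a^2-a'^2$. For larger $\Delta s$ we use (2.20). So (2.18) holds with $\nu=\tanh\frac{n-2}{2K}$, and (2.19) gives
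$$p_{14n}\le p_\infty\big(1+e^{-(n-2)/K}\big).$$
The bound for all $d$ follows by monotonicity and $p_1\le\frac32p_\infty$.

*Lower bound.* Fix a nonconstant solution in $\mathbb R^d$. With $\beta=\alpha\frac{1+q}{2+q}$, Lemma 2.2 gives
$$\frac d{dt}\log V=-\frac{p_\infty}t-\frac{p_\infty\Theta(x)}{tV}+O(t^{-2}).\tag{2.21}$$
Let $\mathcal A_j$ be an annulus supplied by Lemma 2.5, with $j$ large. Put $R=\Lambda^{-2j}$ and $E_0=\mu R^2/4$. Let $I_j$ be the time interval on which $E$ decreases from $2E_0$ to $E_0$. These intervals are disjoint. On $I_j$ we have $\|x\|\le R$, and hence
$$\Theta(x)\ge\varsigma^2(\|x\|^2-R^2/\Lambda^2).$$

The identity for $\dot E$ gives $\int_{I_j}\|\dot x\|^2dt/t=E_0/\alpha$. Integrating (2.7) shows that $\int_{I_j}\langle\nabla\Phi(x),x\rangle\,dt/t$ differs from this by $o(E_0)$ as $j\to\infty$. It therefore lies between $E_0/(2\alpha)$ and $3E_0/(2\alpha)$. Using $\Phi(x)\le\langle\nabla\Phi(x),x\rangle\le l\|x\|^2$ and $E\ge E_0$, we obtain
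$$\int_{I_j}\|x\|^2\frac{dt}t\ge\frac{R^2}{8\alpha\kappa},\qquad\int_{I_j}\frac{dt}t\le\frac2\alpha.$$
Since $V\le2E\le R^2$ on $I_j$ and $p_\infty\ge2\alpha/3$,
$$\int_{I_j}\frac{p_\infty\Theta(x)}{tV}\,dt\ge\frac{2\varsigma^2}{3\kappa}\Big(\frac18-\frac2{81}\Big)\ge\frac{\varsigma^2}{15\kappa}.$$

By Theorem 2.1 and Lemma 2.5, the number of such intervals completed by time $t$ is at least $\frac{p_\infty\log t}{4(3d+1)\log\Lambda}-O(1)$. Integrating (2.21) yields
$$p_d\ge p_\infty\Big(1+\frac{\varsigma^2}{60\kappa(3d+1)\log\Lambda}\Big).$$
This proves the lower bound after enlarging $C_\kappa$. □

### 2.4 Trajectories starting at rest

Our spirals have nonzero initial velocity, whereas [16] starts at rest at $t=0$. One extra coordinate removes this difference.

**Proposition 2.2.** *Let $\mu<\mu_1<1<l_1<l$, let $\Phi\in\mathcal F^0_{\mu_1,l_1}(\mathcal H)$, and let $x$ solve (1.2). Then there is $\widetilde\Phi\in\mathcal F^0_{\mu,l}(\mathbb R\times\mathcal H)$ for which (1.2) has a solution $X$ with $\dot X(0)=0$ whose second component equals $x(t)$ for all large $t$.*

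*Proof.* Let $B$ solve $\ddot B+\frac\alpha t\dot B+B=0$ with $B(0)=1$ and $\dot B(0)=0$. Since $B^2+\dot B^2$ decreases strictly, there is a small $\tau>0$ such that $\dot B<0$ on $(0,3\tau]$ and $B\le B(3\tau)$ on $[3\tau,\infty)$.

Multiply $x$ by a smooth cutoff to get a curve $\tilde x$ that vanishes on $[0,\tau]$ and equals $x$ on $[2\tau,\infty)$. Put
$$v=-\ddot{\tilde x}-\frac\alpha t\dot{\tilde x}-\nabla\Phi(\tilde x),\qquad h(t)=-\int_t^\infty\langle v,\dot{\tilde x}\rangle\,ds,\qquad X=(RB,\tilde x).$$
The curve $v$ is Lipschitz and supported in $[\tau,2\tau]$, and $\tilde x$ is bounded. Fix $\varepsilon>0$. We claim that, for large $R$, the triples $(X,(0,v),h)$ satisfy (2.2) for the class $\mathcal F_{-\varepsilon,\varepsilon}$, that is,
$$\Big|\Delta h-\frac12\langle v+v',\Delta\tilde x\rangle\Big|+\frac{\|\Delta v\|^2}{4\varepsilon}\le\frac\varepsilon4\|\Delta X\|^2.$$

Let $t<t'$. The left side vanishes if $t'\le\tau$ or $t\ge2\tau$. Otherwise, replacing $t$ by $\max\{t,\tau\}$ leaves it unchanged and does not increase the right side. We may thus assume $t\in[\tau,2\tau]$. The left side is then at most $C\min\{\Delta t,\tau\}^2$, by the integral formula used in Case 1 of Lemma 2.3 and by boundedness. On the other hand, $\|\Delta X\|\ge cR\min\{\Delta t,\tau\}$. Both constants are independent of $R$, which proves the claim.

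Let $P\in\mathcal F_{-\varepsilon,\varepsilon}$ interpolate these triples. Since $X(t)\to0$, both $P$ and $\nabla P$ vanish at the origin. For small $\varepsilon$, the function $\widetilde\Phi(\xi,x)=\frac12\xi^2+\Phi(x)+P(\xi,x)$ has the required properties. □

**Corollary 2.1.** *Let $\alpha>0$ and $\kappa>1$. Restrict (1.2) to solutions starting at rest at $t=0$. The optimal exponent on $\mathcal F_{\mu,l}$ is still $p_\infty$ in infinite dimension, and it is smaller than $\alpha$ in $\mathbb R^{15}$.*

*Proof.* Apply Theorems 2.2 and 2.3 with a condition number $\kappa_1\in(1,\kappa)$, and then apply Proposition 2.2. For the first claim, let $\kappa_1\to\kappa$ and use Theorem 2.1. □

## 3 The exact rate of the primal-dual algorithm

Consider Algorithm 1 of [9] with its parameter $\gamma$ equal to $1$, with equal step sizes $\sigma\in(0,1/l]$, and with
$$t_k=1+\frac{k-1}{\alpha-1},\qquad\alpha\ge3.$$
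In the notation of (2.1), equations (3.15) and (3.20) of [9] take the following form. Starting from $z_0=z_1$, for $k\ge1$,
$$\begin{cases}\bar z_k=z_k+\dfrac{t_k-1}{t_{k+1}}(z_k-z_{k-1}),\\[2mm] \hat z_{k+1}=z_k+t_{k+1}(z_{k+1}-z_k),\\[1mm] z_{k+1}=\bar z_k-\sigma\big(\nabla F(\bar z_k)+S\hat z_{k+1}\big).\end{cases}\tag{3.1}$$
Each step is a linear equation with a unique solution, because $S$ is skew. The normalization $\mu l=1$ only rescales $\sigma$. As before, a solution of (3.1) gives a run of the algorithm on (1.1) with $f=g=F$ and $A=-S$.

### 3.1 Upper estimate

**Theorem 3.1.** *For every problem (1.1), the iterates of (3.1) satisfy*
$$G(x_k,y_k)=O\big(k^{-(1+\kappa^{-1/2})(\alpha-1)}\big).$$

*Proof.* Put $\gamma_0=1+\kappa^{-1/2}$ and
$$\mathcal E_k=t_k^2F(z_k)+\frac1{2\sigma}\|\hat z_k\|^2.$$
Fix $k$, and write $\tau=t_{k+1}$, $v=\nabla F(\bar z_k)$ and $\delta=z_{k+1}-\bar z_k$. Then
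$$\hat z_k-z_k=\tau(\bar z_k-z_k),\qquad\hat z_{k+1}=\hat z_k+\tau\delta=\bar z_k+(\tau-1)(\bar z_k-z_k)+\tau\delta.$$
Since $S$ is skew,
$$\frac{\|\hat z_{k+1}\|^2-\|\hat z_k\|^2}{2\sigma}=-\tau\langle v,\hat z_{k+1}\rangle-\frac{\tau^2}{2\sigma}\|\delta\|^2.$$
By (2.5), strong convexity and the descent lemma,
$$\begin{aligned}\langle v,\bar z_k\rangle&\ge\gamma_0F(\bar z_k),\\ \langle v,\bar z_k-z_k\rangle&\ge F(\bar z_k)-F(z_k)+\tfrac\mu2\|\bar z_k-z_k\|^2,\\ \langle v,\delta\rangle&\ge F(z_{k+1})-F(\bar z_k)-\tfrac l2\|\delta\|^2.\end{aligned}$$
As $\sigma l\le1$, for $\tau\ge2$ these inequalities give
$$\mathcal E_{k+1}\le\tau(\tau-1)F(z_k)-(\gamma_0-1)\tau F(\bar z_k)+\frac{\|\hat z_k\|^2}{2\sigma}-\frac\mu4\|\hat z_k-z_k\|^2.$$

Convexity gives $\tau F(\bar z_k)\ge\tau F(z_k)-l\|z_k\|\|\hat z_k-z_k\|$. Young's inequality gives
$$l\|z_k\|\|\hat z_k-z_k\|-\frac\mu4\|\hat z_k-z_k\|^2\le CF(z_k)-\frac\mu{16}\|\hat z_k\|^2.$$
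Therefore
$$\mathcal E_{k+1}\le(\tau^2-\gamma_0\tau+C)F(z_k)+\Big(1-\frac{\mu\sigma}8\Big)\frac{\|\hat z_k\|^2}{2\sigma}.$$
Since $(\tau^2-\gamma_0\tau+C)/t_k^2\to1$, for large $k$ we obtain
$$\frac{\mathcal E_{k+1}}{t_{k+1}^2}\le\Big(1-\frac{\gamma_0(\alpha-1)}k+O(k^{-2})\Big)\frac{\mathcal E_k}{t_k^2}.$$
Taking products and using $F(z_k)\le\mathcal E_k/t_k^2$ proves the claim. □

### 3.2 Sharpness of the rate

**Theorem 3.2.** *Let $\kappa>1$, $\alpha\ge3$, $\sigma\in(0,1/l]$ and $p>(1+\kappa^{-1/2})(\alpha-1)$. There are a problem (1.1) in separable infinite-dimensional Hilbert spaces and a starting point such that the iterates of (3.1) satisfy $G(x_k,y_k)\ge k^{-p}$ for all large $k$.*

*Proof.* Choose $\mu<\mu_1<1<l_1<l$ with $\mu_1l_1=1$, and let $q_1$ be the corresponding value of $q$. By taking $l_1$ close to $l$, we can find $\chi\in(0,q_1)$ such that
$$P=\frac{2(\alpha-1)}{1+\chi}<p.$$

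*Step 1: large $k$.* We use the time variable $t=k^{1/3}$. Put $a=t^{-3P/2}$, $w=au$ with $u$ from (2.10), and $Z=e^{it}w$. Let $\vartheta=1/(3(\alpha-1))$, let $\Sigma$ be multiplication by $\xi\mapsto\xi^{-5/3}/\vartheta$, and let $S=i\Sigma$.

For real $k$, set $z_k=Z(k^{1/3})$. Define $\bar z_k$ and $\hat z_{k+1}$ by the first two lines of (3.1), and put
$$v=\frac{\bar z_k-z_{k+1}}\sigma-S\hat z_{k+1}.$$
We regard all these as smooth functions of $t$. For large $t$ they are supported in $[t^{3/5}-2,t^{3/5}+2]$. On this interval, $\Sigma=O(1/t)$ and $N:=\vartheta t\Sigma-1=O(t^{-3/5})$.

The first three derivatives of $Z$ are $O(a)$. Moreover, $(k\pm1)^{1/3}=t\pm\frac1{3t^2}+O(t^{-5})$ and $t_{k+1}=3\vartheta t^3+1$. Taylor's formula gives
$$\bar z_k=Z+O(at^{-2}),\qquad z_{k+1}=Z+O(at^{-2}),\qquad\hat z_{k+1}=Z+\vartheta t\dot Z+O(a/t),$$
and the $t$-derivatives of the remainders obey the same bounds. Hence $v-\bar z_k=e^{it}(\eta_1+i\eta_2)$ with
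$$\eta_1=Nw+O(at^{-2}),\qquad\eta_2=-\Sigma w-(1+N)\dot w+O(at^{-2}),$$
where the remainders may again be differentiated. So the curves $\bar z_k$ and $v$ satisfy (H1)–(H3). Furthermore,
$$\Big\langle v,\frac{d\bar z_k}{dt}\Big\rangle=-\langle SZ,\dot Z\rangle+O(a^2t^{-2})=-(1+o(1))\frac{a^2}{\vartheta t}.$$
The primitive of this function that vanishes at infinity is $h=(\frac{1+\chi}2+o(1))a^2$. Proposition 2.1 now gives $F\in\mathcal F^0_{\mu_1,l_1}$ such that $(z_k)$ satisfies (3.1) for all large integers $k$. Note that $\|z_k\|^2=k^{-P}$.

*Step 2: the first iterations.* Set $z_k=0$ for all $k$ below a large threshold. Then (3.1) fails only for $k$ in a finite set $I$, where the required gradient differs from $\nabla F(\bar z_k)$ by a vector $c_k$.

For $\lambda\in(\mu_1,l_1)$, let $B_k$ and $\bar B_k$ be generated by (3.1) for the scalar function $\frac\lambda2\xi^2$, with $S=0$ and $B_0=B_1=1$. Then $\bar B_k$ is a polynomial in $\lambda$ of degree exactly $k-1$. We can therefore choose $\lambda$ so that all the numbers $\bar B_k$ are distinct and nonzero. They tend to zero by Theorem 3.1.

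Put $X_k=(RB_k,z_k)$ and $\bar X_k=(R\bar B_k,\bar z_k)$. There is $\varrho>0$, independent of $R$, such that each $\bar X_k$ with $k\in I$ has distance at least $2\varrho R$ from the origin and from every other $\bar X_j$. With the cutoff $\zeta$ of Lemma 2.4, define for $X=(\xi,z)$
$$\widetilde F(X)=\frac\lambda2\xi^2+F(z)+\sum_{k\in I}\langle c_k,z-\bar z_k\rangle\,\zeta\Big(\frac{\|X-\bar X_k\|^2}{\varrho^2R^2}\Big).$$
The Hessian of the sum is $O(1/R)$ uniformly, so $\widetilde F\in\mathcal F^0_{\mu,l}$ for large $R$. The sequence $(X_k)$ has $X_0=X_1$ and satisfies (3.1) for $\widetilde F$ and $0\oplus S$ at every $k\ge1$. Finally, $\widetilde F(X_k)\ge\frac\mu2k^{-P}\ge k^{-p}$ for large $k$. □

**Remark 3.1.** For the classical value $\alpha=3$, the exact exponent is $2+2/\sqrt\kappa$, barely more than the exponent $2$ that holds without strong convexity. The coupling is responsible. For $A=0$ the scheme is Nesterov's method, which converges linearly for $\sigma<1/l$ without knowledge of $\mu$ [14].

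## 4 Conclusion and perspectives

On $\mathcal F_{\mu,l}$ in infinite dimension, the energy estimates based on (2.5) give the exact exponents of (1.2), of (1.3) and of the algorithm (3.1). For (1.2), the exponent is strictly better in every finite dimension, but the advantage disappears exponentially fast as the dimension grows. Letting both $\kappa$ and $d$ tend to infinity shows that $2\alpha/3$ is the best exponent valid for all strongly convex functions with Lipschitz gradients on Euclidean spaces.

Several questions remain open. We have not determined $p_d$ for any finite $d\ge2$, and we do not know whether $p_d<\alpha$ for $2\le d\le13$. Our sharpness results for (1.3) and (3.1) use infinite-dimensional coupling operators whose range is not closed, so the exponents for matrices may be larger. It would also be useful to treat different condition numbers for $f$ and $g$, the parameters $\gamma<1$ in the algorithm of [9], and other damping laws.
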